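# A Short Proof of the $\mathcal O(1/k^{7/2})$ Rate of the Accelerated Newton Proximal Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of Monteiro and Svaiter for the large-step accelerated hybrid proximal extragradient (A-HPE) framework, applied to a proper closed convex function that has a minimizer. The algorithm and the hypotheses are unchanged. We obtain the $\mathcal O(1/k^{7/2})$ bound on function values, with a smaller constant, and the $\mathcal O(1/k^{3})$ and $\mathcal O(1/k^{9/2})$ bounds on the best residual pair. The usual analysis derives a nonlinear recursive inequality for the weights $A_k$ and then has to solve it. We avoid this inequality: after a rescaling, the large-step condition directly bounds the increments of $A_k^{1/3}$, and it only remains to add them. The rates of the accelerated Newton proximal extragradient (A-NPE) method follow, for composite convex problems whose smooth part has a Lipschitz Hessian. As a complement, under the restrictions on the parameters and iterates used in the original line search analysis, we show that plain bisection implements an A-NPE iteration with logarithmically many inexact Newton steps.

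**Key words:** complexity, convex programming, proximal point, extragradient, accelerated Newton, large-step condition, line search

## 1 Introduction

Many methods for convex optimization can be analyzed as inexact proximal point methods. The hybrid proximal extragradient (HPE) method of Solodov and Svaiter [15] measures the inexactness by a relative error. Monteiro and Svaiter [12] combined this error criterion with the acceleration of the proximal point method due to Güler [8]. Their main theorem [12, Theorems 4.1 and 6.4] states that a large-step condition forces the rate $\mathcal O(1/k^{7/2})$, and that their second-order A-NPE method satisfies this condition. This improved the $\mathcal O(1/k^3)$ rate of Nesterov [13], and the exponent $7/2$ was later shown to be optimal by Arjevani, Shamir and Shiff [2].

The method has stepsizes $\lambda_k$ and weights $A_k$, and the proof in [12] has four stages:

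1. bound the optimality gap by $\mathcal O(1/A_k)$, and bound a weighted sum of the squared step lengths;
2. show that $\sqrt{A_k}\ge\frac12\sum_{j\le k}\sqrt{\lambda_j}$;
3. use the large-step condition and a weighted Hölder inequality to obtain, for a constant $w>0$,
$$A_k\ge w\Big(\sum_{j=1}^k A_j^{1/7}\Big)^{7/3};\tag{1}$$
4. solve (1), which is done through an infinite sequence of improving exponents.

Later work shortened the first and the last stage. The estimate functions of stage 1 were replaced by a potential function; see [17, 10, 9, 4]. Stage 4 became a separate lemma on sequences; see Bubeck et al. [3] and the generalization by Carmon et al. [4, Lemma 3]. The four stages remained, and they can be seen, for example, in [4, Section 2] and in the proof of [1, Theorem 2.2]. This is the simplest earlier proof of the theorem that we know.

Other arguments are available for modified algorithms. Kovalev and Gasnikov [9] prescribe the stepsizes and add an inner loop. Carmon et al. [4] introduce damped steps, and Adil et al. [1] and Chen et al. [5] analyze damped methods by counting the iterations needed to double $A_k$. Closest to our argument is that of Dorn [7, Lemma 2.2], who also telescopes $A_k^{1/3}$ in the second-order case. His method is a damped one for differentiable functions. Its weights are tuned to the number of iterations and to a known bound on the distance to a solution, so that each undamped step increases $A_k^{1/3}$ by at least a fixed amount. These results concern their own algorithms and do not cover an arbitrary instance of the large-step A-HPE framework.

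The aim of this paper is to prove the original theorem without (1). We rescale the $k$-th step to a vector $z_k$, which removes $\lambda_k$ from the analysis. Stage 1 then says that $\sum_k\|z_k\|^2$ is bounded, and the large-step condition with parameter $\theta$ gives
$$A_k^{1/3}-A_{k-1}^{1/3}\ \ge\ \tfrac13\,\big(\theta/\|z_k\|\big)^{1/3}.$$
The weights do not appear on the right, so there is no recursion to solve. Summation and Jensen's inequality replace stages 2–4.

Stage 1 is the known potential argument, and the passage to Newton steps follows [12, Lemma 6.2]; both are proved below. The rescaling resembles the contraction used by Doikov and Nesterov [6], and the final use of Jensen's inequality parallels the analysis of the non-accelerated large-step HPE method in [11].

Section 2 fixes the notation. Section 3 proves the main theorem for the large-step A-HPE framework, and Section 4 deduces its A-NPE form. Section 5, on which the main theorem does not depend, bounds the cost of finding the stepsizes. Section 6 records some refinements.

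## 2 Basic definitions and notation

Let $\mathbb E$ be a finite-dimensional real inner product space. For a proper closed convex function $\phi$ on $\mathbb E$ and $\varepsilon\ge0$, write
$$\partial_\varepsilon\phi(y)=\{v:\ \phi(x)\ge\phi(y)+\langle v,x-y\rangle-\varepsilon\ \ \forall x\in\mathbb E\},\qquad \partial\phi=\partial_0\phi .$$
This set is empty unless $y\in\operatorname{dom}\phi$. Each of the next two facts is obtained by adding two subgradient inequalities:

- if $v\in\partial_\varepsilon\phi(y)$ and $v'\in\partial\phi(y')$, then $\langle v-v',y-y'\rangle\ge-\varepsilon$;
- if $g$ is convex and differentiable at $y$, then $\nabla g(y)+\partial_\varepsilon\phi(y)\subseteq\partial_\varepsilon(g+\phi)(y)$.

We also use three textbook facts [14]. The set $\operatorname{dom}\phi$ lies in the closure of $\operatorname{Dom}\partial\phi=\{y:\partial\phi(y)\ne\emptyset\}$. For all $x\in\mathbb E$ and $\lambda>0$ there is a point $p$ with $(x-p)/\lambda\in\partial\phi(p)$. The projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ is nonexpansive.

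Finally, the triangle inequality in $\mathbb E\times\mathbb R$ gives
$$\sqrt{\|e+e'\|^2+c}\ \le\ \sqrt{\|e\|^2+c}+\|e'\|,\qquad e,e'\in\mathbb E,\ c\ge0.\tag{2}$$

## 3 The large-step A-HPE framework

In this section we prove the main theorem for the problem
$$f_*:=\min\{f(x):x\in\mathbb E\},\tag{3}$$
where $f$ is proper, closed and convex, and the solution set $X_*$ is nonempty. The framework of [12, Section 4] is the following.

**Large-step A-HPE Framework**

0) Take $x_0,y_0\in\mathbb E$, $0\le\sigma<1$ and $\theta>0$. Put $A_0=0$ and $k=1$.

1) Find $\lambda_k>0$ and $(\tilde y_k,v_k,\varepsilon_k)\in\mathbb E\times\mathbb E\times\mathbb R_+$ with
$$v_k\in\partial_{\varepsilon_k}f(\tilde y_k),\qquad\|\lambda_kv_k+\tilde y_k-\tilde x_{k-1}\|^2+2\lambda_k\varepsilon_k\le\sigma^2\|\tilde y_k-\tilde x_{k-1}\|^2,\tag{4}$$
$$\lambda_k\|\tilde y_k-\tilde x_{k-1}\|\ge\theta,\tag{5}$$
where $a_k>0$, $A_k$ and $\tilde x_{k-1}$ are determined from $\lambda_k$ by
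$$A_k=A_{k-1}+a_k,\qquad a_k^2=\lambda_kA_k,\qquad A_k\tilde x_{k-1}=A_{k-1}y_{k-1}+a_kx_{k-1}.\tag{6}$$

2) Put $x_k=x_{k-1}-a_kv_k$, and take any $y_k$ with $f(y_k)\le f(\tilde y_k)$.

3) Increase $k$ by one and return to step 1.

**end**

Two comments are in order. First, solving (6) for $a_k$ gives the explicit formula used in [12]. Second, we omit the stopping test of [12], since every statement below refers only to iterations that are actually performed.

From now on,
$$x_*:=P_{X_*}(x_0),\qquad d_0:=\|x_0-x_*\|,\qquad D:=\frac{d_0}{\sqrt{1-\sigma^2}}.$$

**Theorem 3.1.** *For every iteration $k\ge1$ of the large-step A-HPE framework:*

*a) $\|x_k-x_*\|\le d_0$ and*
$$f(y_k)-f_*\le\frac{27}{2}\,\frac{d_0^3}{\theta\sqrt{1-\sigma^2}}\,\frac1{k^{7/2}};$$

*b) there is an index $i\le k$ for which $v_i\in\partial_{\varepsilon_i}f(\tilde y_i)$ and*
$$\|v_i\|\le\frac{25(1+\sigma)D^2}{\theta k^3},\qquad\varepsilon_i\le\frac{61\,\sigma^2D^3}{\theta k^{9/2}}.$$

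This contains [12, Theorem 4.1], where the constant in a) is $3^{7/2}/(2\sqrt2)\approx16.5$ and b) is stated in $\mathcal O$-notation.

For the proof, introduce the rescaled steps
$$z_k:=\frac{A_k}{a_k}(\tilde y_k-\tilde x_{k-1}),\qquad S_k:=\sum_{j=1}^k\|z_j\|^2 .$$
Since $\lambda_k=a_k^2/A_k$, the last equation in (6), the inequality in (4) multiplied by $(A_k/a_k)^2$, and (5) become, respectively,
$$A_k\tilde y_k=A_{k-1}y_{k-1}+a_k(x_{k-1}+z_k),\tag{7}$$
$$\|a_kv_k+z_k\|^2+2A_k\varepsilon_k\le\sigma^2\|z_k\|^2,\tag{8}$$
$$a_k^3\|z_k\|\ge\theta A_k^2.\tag{9}$$

The first lemma is the known potential estimate. It does not use the large-step condition.

**Lemma 3.2.** *For every $k\ge1$,*
$$2A_k[f(y_k)-f_*]+\|x_k-x_*\|^2+(1-\sigma^2)S_k\le d_0^2.\tag{10}$$
*In particular, $S_k\le D^2$.*

*Proof.* Let $F_0=0$ and $F_k=A_k[f(y_k)-f_*]$. Evaluate the inequality defining $v_k\in\partial_{\varepsilon_k}f(\tilde y_k)$ at $y_{k-1}$ and at $x_*$, and add the results with weights $A_{k-1}$ and $a_k$. (For $k=1$, use only $x_*$.) By $f(y_k)\le f(\tilde y_k)$ and (7),
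$$F_k-F_{k-1}\le a_k\langle v_k,\,x_{k-1}+z_k-x_*\rangle+A_k\varepsilon_k.$$
The update of $x_k$ gives
$$\|x_k-x_*\|^2-\|x_{k-1}-x_*\|^2=-2a_k\langle v_k,x_{k-1}-x_*\rangle+a_k^2\|v_k\|^2.$$
Hence $E_k:=2F_k+\|x_k-x_*\|^2$ satisfies, by (8),
$$E_k-E_{k-1}\le\|a_kv_k+z_k\|^2-\|z_k\|^2+2A_k\varepsilon_k\le-(1-\sigma^2)\|z_k\|^2.$$
Summing and using $E_0=d_0^2$ gives (10). □

The second lemma replaces stages 2–4.

**Lemma 3.3.** *For every $k\ge1$,*
$$A_k\ge\frac{\theta k^{7/2}}{27\sqrt{S_k}}\ge\frac{\theta k^{7/2}}{27D}.$$

*Proof.* By (9), no $z_j$ is zero. The concavity of the cube root and (9) give
$$3\big(A_j^{1/3}-A_{j-1}^{1/3}\big)\ge\frac{a_j}{A_j^{2/3}}\ge\Big(\frac{\theta}{\|z_j\|}\Big)^{1/3}.\tag{11}$$
Sum over $j\le k$ and apply Jensen's inequality to the convex function $t\mapsto t^{-1/6}$:
$$3A_k^{1/3}\ge\theta^{1/3}\sum_{j=1}^k\big(\|z_j\|^2\big)^{-1/6}\ge\theta^{1/3}\,k\,(S_k/k)^{-1/6}.$$
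Now cube both sides and use $S_k\le D^2$. □

*Proof of Theorem 3.1.* By (10), $\|x_k-x_*\|\le d_0$ and $f(y_k)-f_*\le d_0^2/(2A_k)$. Thus a) follows from Lemma 3.3.

For b), let $i\le k$ minimize $\|z_i\|^2/A_i$, and call the minimum $q$. Lemma 3.3 and $\sum_{j\le k}j^{7/2}\ge\frac29k^{9/2}$ give
$$q\le\frac{S_k}{\sum_{j\le k}A_j}\le\frac{243}{2}\,\frac{D^3}{\theta k^{9/2}}.$$
By (8) and (9),
$$\varepsilon_i\le\frac{\sigma^2q}{2},\qquad\|v_i\|\le(1+\sigma)\frac{\|z_i\|}{a_i}\le(1+\sigma)\Big(\frac{q^2}{\theta}\Big)^{1/3}.$$
Since $243/4<61$ and $243/2<5^3$, this proves b). □

## 4 Application: second-order methods

In this section we deduce the convergence theorem for the A-NPE method. Consider (3) with $f=g+h$ and $X_*\neq\emptyset$, under the assumptions of [12, Section 6]:

**C.1)** $g$ and $h$ are proper, closed and convex;

**C.2)** $g$ is twice differentiable at the points of a closed convex set $\Omega\supseteq\operatorname{Dom}\partial h$;

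**C.3)** $g''$ is Lipschitz continuous on $\Omega$ with constant $L>0$.

Since $\Omega$ is closed, it contains $\operatorname{dom}h$. For $x\in\mathbb E$, let $g_x$ be the second-order Taylor polynomial of $g$ at $\bar x:=P_\Omega(x)$. It is a convex quadratic, and C.3 gives
$$\|\nabla g(y)-\nabla g_x(y)\|\le\frac L2\|y-\bar x\|^2\le\frac L2\|y-x\|^2,\qquad y\in\Omega.\tag{12}$$

**Definition 4.1.** *A triple $(y,u,\varepsilon)\in\mathbb E\times\mathbb E\times\mathbb R_+$ is a $\hat\sigma$-approximate Newton solution at $(\lambda,x)$ if*
$$u\in\nabla g_x(y)+\partial_\varepsilon h(y),\qquad\|\lambda u+y-x\|^2+2\lambda\varepsilon\le\hat\sigma^2\|y-x\|^2.$$

**A-NPE Method**

0) Take $x_0,y_0\in\mathbb E$, $\hat\sigma\ge0$ and $0<\sigma_\ell<\sigma_u$ with $\sigma:=\hat\sigma+\sigma_u<1$. Put $A_0=0$ and $k=1$.

1) With $a_k,A_k,\tilde x_{k-1}$ as in (6), find $\lambda_k>0$ and a $\hat\sigma$-approximate Newton solution $(\tilde y_k,u_k,\varepsilon_k)$ at $(\lambda_k,\tilde x_{k-1})$ such that
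$$\sigma_\ell\le\frac L2\lambda_k\|\tilde y_k-\tilde x_{k-1}\|\le\sigma_u.\tag{13}$$

2) Put $v_k=u_k+\nabla g(\tilde y_k)-\nabla g_{\tilde x_{k-1}}(\tilde y_k)$ and $x_k=x_{k-1}-a_kv_k$. Take any $y_k$ with $f(y_k)\le f(\tilde y_k)$.

3) Increase $k$ by one and return to step 1.

**end**

The statement in [12] has a further condition on the parameters, namely (14) below. It is needed only for the line search.

**Lemma 4.2.** *We have $v_k\in\nabla g(\tilde y_k)+\partial_{\varepsilon_k}h(\tilde y_k)$, and the upper bound in (13) implies (4).*

*Proof.* The inclusion follows from the definition of $v_k$. It implies $v_k\in\partial_{\varepsilon_k}f(\tilde y_k)$, and $\tilde y_k\in\operatorname{dom}h\subseteq\Omega$. With $s=\tilde y_k-\tilde x_{k-1}$, relations (2) and (12) give
$$\sqrt{\|\lambda_kv_k+s\|^2+2\lambda_k\varepsilon_k}\le\hat\sigma\|s\|+\lambda_k\|v_k-u_k\|\le\Big(\hat\sigma+\frac L2\lambda_k\|s\|\Big)\|s\|\le\sigma\|s\|.\qquad\square$$

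The next result contains [12, Theorem 6.4].

**Theorem 4.3.** *Assume C.1–C.3 and $X_*\ne\emptyset$. For every iteration $k\ge1$ of the A-NPE method:*

*a) $\|x_k-x_*\|\le d_0$ and*
$$f(y_k)-f_*\le\frac{27}{4}\,\frac{Ld_0^3}{\sigma_\ell\sqrt{1-\sigma^2}}\,\frac1{k^{7/2}};$$

*b) $v_k\in\nabla g(\tilde y_k)+\partial_{\varepsilon_k}h(\tilde y_k)$, and some $i\le k$ satisfies*
$$\|v_i\|\le\frac{25LD^2}{\sigma_\ell k^3},\qquad\varepsilon_i\le\frac{31LD^3}{\sigma_\ell k^{9/2}}.$$

*Proof.* Lemma 4.2 gives the inclusion and (4). The lower bound in (13) is (5) with $\theta=2\sigma_\ell/L$. Apply Theorem 3.1. □

This completes the proof of the main theorem in both of its forms.

## 5 Line search

In this section we count the Newton subproblems needed to carry out step 1 of the A-NPE method. We keep the assumptions of Section 4. As in [12, Section 7.4], we also assume that $y_k=\tilde y_k$ for all $k\ge1$, that
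$$\gamma:=(1-\hat\sigma)\sigma_u-(1+\hat\sigma)\sigma_\ell>0,\tag{14}$$
and that a black box returns a $\hat\sigma$-approximate Newton solution at any given $(\lambda,x)$.

We recover the complexity bounds of [12, Theorems 7.14–7.16] for a slightly different procedure. It bisects an interval $[0,\Lambda]$, so that no lower endpoint has to be computed.

### 5.1 A comparison lemma

All estimates on the output of the black box come from the following lemma. Inequality (15) in its proof is an error bound of Solodov and Svaiter [16].

**Lemma 5.1.** *Let $(y',u',\varepsilon')$ be a $\hat\sigma$-approximate Newton solution at $(\lambda',x')$, and let $w\in\nabla g_{x'}(y)+\partial_\varepsilon h(y)$. Then*
$$(1-\hat\sigma)\|y'-x'\|\le\|y-x'\|+\sqrt{\|\lambda'w+y-x'\|^2+2\lambda'\varepsilon}.$$

*Proof.* Let $\phi=g_{x'}+h$, take $p$ with $(x'-p)/\lambda'\in\partial\phi(p)$, and put $e=\lambda'w+y-x'$. Since $w\in\partial_\varepsilon\phi(y)$, we have $\langle e-(y-p),y-p\rangle\ge-\lambda'\varepsilon$. Together with $2\langle e,y-p\rangle\le\|e\|^2+\|y-p\|^2$, this yields
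$$\|y-p\|^2\le\|e\|^2+2\lambda'\varepsilon.\tag{15}$$
The same inequality for $(y',u',\varepsilon')$ gives $\|y'-p\|\le\hat\sigma\|y'-x'\|$. Insert both bounds in $\|y'-x'\|\le\|y'-p\|+\|p-y\|+\|y-x'\|$. □

### 5.2 The bisection procedure

Suppose that $k-1$ iterations of the A-NPE method have been performed. For $\lambda>0$, let $a(\lambda)$ and $x(\lambda)$ be the values of $a_k$ and $\tilde x_{k-1}$ given by (6) with $\lambda_k=\lambda$. To *test* $\lambda$ means to call the black box at $(\lambda,x(\lambda))$ and to compute, from its output $(y_\lambda,u_\lambda,\varepsilon_\lambda)$,
$$\psi(\lambda):=\frac L2\lambda\|y_\lambda-x(\lambda)\|.$$

**Bisection Procedure** (with a parameter $\Lambda>0$)

1) Test $\Lambda$. If $\psi(\Lambda)\le\sigma_u$, perform step 2 of the A-NPE method with $\lambda_k=\Lambda$ and this output, and **terminate the method**. Otherwise put $[\lambda_-,\lambda_+]=[0,\Lambda]$.

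2) Test $\lambda=(\lambda_-+\lambda_+)/2$. If $\sigma_\ell\le\psi(\lambda)\le\sigma_u$, **return** $\lambda_k=\lambda$ and the corresponding output.

3) Replace $\lambda_+$ by $\lambda$ if $\psi(\lambda)>\sigma_u$, and $\lambda_-$ by $\lambda$ otherwise. Go to step 2.

**end**

**Proposition 5.2.** *With $M:=1+3L\Lambda D$, the procedure makes at most $5+\log_2(M^4/\gamma^2)$ black-box calls.*

*Proof.* We first show that, for $\lambda,t>0$,
$$\|x(\lambda)-x_*\|\le2D,\qquad\|x((1+t)\lambda)-x(\lambda)\|\le3Dt.\tag{16}$$
If $k=1$, then $x(\lambda)=x_0$ and this is clear. If $k>1$, then (7) shows that $y_{k-1}$ is a convex combination of the points $x_{j-1}+z_j$ with $j<k$. Hence (10) gives $\|y_{k-1}-x_*\|\le2D$ and $\|x_{k-1}-x_*\|\le D$. Moreover,
$$x(\lambda)=y_{k-1}+\tau(\lambda)(x_{k-1}-y_{k-1}),\qquad\tau(\lambda)=\frac{a(\lambda)}{A_{k-1}+a(\lambda)}=\frac{\lambda}{a(\lambda)}\in(0,1].$$
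Since $a(\cdot)$ is increasing, the two formulas for $\tau$ give $\tau(\lambda)\le\tau((1+t)\lambda)\le(1+t)\tau(\lambda)$. This proves (16).

After $j\ge0$ executions of step 3, the current interval has the form
$$[\lambda,\lambda']=[\,m2^{-j}\Lambda,\ (m+1)2^{-j}\Lambda\,]$$
for an integer $m\ge0$. Here $\psi(\lambda')>\sigma_u$, and $\psi(\lambda)<\sigma_\ell$ if $m\ge1$. Put $x'=x(\lambda')$. We apply Lemma 5.1 twice to the output at $\lambda'$.

*Comparison with the solution.* Optimality gives $-\nabla g(x_*)\in\partial h(x_*)$. We may therefore take $y=x_*$, $\varepsilon=0$ and $w=\nabla g_{x'}(x_*)-\nabla g(x_*)$. By (12) and (16), $\|w\|\le2LD^2$. Hence
$$\gamma<(1-\hat\sigma)\psi(\lambda')\le\frac{L\lambda'}2\big(4D+2\lambda'LD^2\big)\le M^2\frac{\lambda'}{\Lambda}=M^2(m+1)2^{-j}.\tag{17}$$

*Comparison with the lower endpoint.* Suppose that $m\ge1$, and put $t=1/m\le1$, so that $\lambda'=(1+t)\lambda$. Let $(y,u,\varepsilon)$ be the output at $\lambda$, and set
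$$x=x(\lambda),\qquad r=\|y-x\|,\qquad\eta=\|x-x'\|,\qquad w=u+\nabla g_{x'}(y)-\nabla g_x(y).$$
Then $w\in\nabla g_{x'}(y)+\partial_\varepsilon h(y)$. With $\bar x=P_\Omega(x)$ and $\bar x'=P_\Omega(x')$,
$$w-u=[\nabla g_{x'}(\bar x)-\nabla g(\bar x)]+[g''(\bar x')-g''(\bar x)](y-\bar x).$$
Thus $\|w-u\|\le L\eta^2/2+L\eta r$, by (12), C.3 and the nonexpansiveness of $P_\Omega$. Also,
$$\lambda'w+y-x'=(1+t)(\lambda u+y-x)-t(y-x)+(x-x')+\lambda'(w-u).$$
Since $\lambda'\varepsilon\le(1+t)^2\lambda\varepsilon$, Lemma 5.1 and (2) give
$$(1-\hat\sigma)\|y_{\lambda'}-x'\|\le(1+t)(1+\hat\sigma)r+2\eta+\lambda'L(\eta^2/2+\eta r).$$
Multiply by $L\lambda'/2$ and put $\beta=L\lambda'\eta$, which is at most $Mt$ by (16). Using $t\le1\le M$ and $(1+\hat\sigma)\psi(\lambda)<(1+\hat\sigma)\sigma_\ell<1$, we obtain
$$\begin{aligned}(1-\hat\sigma)\sigma_u&<(1+t)^2(1+\hat\sigma)\psi(\lambda)+\beta+\beta^2/4+(1+t)\beta\psi(\lambda)\\&\le(1+\hat\sigma)\sigma_\ell+3t+3\beta+\beta^2/4\\&\le(1+\hat\sigma)\sigma_\ell+7M^2t.\end{aligned}$$
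Therefore $m<7M^2/\gamma$, and this also holds when $m=0$.

Since $\gamma<1$, it follows that $m+1<8M^2/\gamma$, and (17) gives $2^j<8M^4/\gamma^2$. Apart from the calls followed by step 3, the procedure makes at most two calls. □

### 5.3 Complexity of the A-NPE method

**Theorem 5.3.** *Assume C.1–C.3, $X_*\ne\emptyset$ and (14). Run the A-NPE method with $y_k=\tilde y_k$ and the bisection procedure. The following bounds hold, with constants depending only on $\hat\sigma,\sigma_\ell,\sigma_u$.*

*a) Let $\delta>0$, let $D_0>0$ be a known upper bound on $d_0$, and take $\Lambda=D_0^2/(2\delta)$. An iterate with $f(y_k)-f_*\le\delta$ is obtained within*
$$\mathcal O\big(1+(Ld_0^3/\delta)^{2/7}\big)$$
*iterations, each making $\mathcal O(\log(2+LD_0^3/\delta))$ black-box calls.*

*b) Let $\bar\rho,\bar\varepsilon>0$, and take $\Lambda=\max\{2(L\bar\rho)^{-1/2},\,(2/(L^2\bar\varepsilon))^{1/3}\}$. A triple with*
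$$v_k\in\nabla g(\tilde y_k)+\partial_{\varepsilon_k}h(\tilde y_k),\qquad\|v_k\|\le\bar\rho,\qquad\varepsilon_k\le\bar\varepsilon$$
*is obtained within*
$$\mathcal O\Big(1+d_0^{2/3}\max\big\{(L/\bar\rho)^{1/3},(L/\bar\varepsilon)^{2/9}\big\}\Big)$$
*iterations, each making $\mathcal O(\log(2+Ld_0^2/\bar\rho+Ld_0^3/\bar\varepsilon))$ black-box calls.*

*Proof.* Proposition 5.2 bounds the number of calls per iteration. Theorem 4.3 gives the iteration counts, unless the method terminates earlier in step 1 of the procedure.

Suppose that it terminates there at iteration $k$. The upper bound in (13) holds with $\lambda_k=\Lambda$, so Lemmas 4.2 and 3.2 still apply. Since $A_k\ge a_k^2/A_k=\Lambda$, inequality (10) gives $f(y_k)-f_*\le d_0^2/(2\Lambda)$. Moreover, $r:=\|\tilde y_k-\tilde x_{k-1}\|\le2/(L\Lambda)$, and (4) gives
$$\|v_k\|\le\frac{2r}{\Lambda}\le\frac4{L\Lambda^2},\qquad\varepsilon_k\le\frac{r^2}{2\Lambda}\le\frac2{L^2\Lambda^3}.$$
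In each of a) and b), the choice of $\Lambda$ makes this last iterate meet the required tolerances. □

## 6 Concluding remarks

We end with three observations on Section 3.

First, the proof explains the exponent as $7/2=3+1/2$. Inserting only the bound $\|z_j\|\le D$ in (11) gives $A_k\ge\theta k^3/(27D)$. The remaining factor $\sqrt k$ appears because the root mean square of $\|z_1\|,\dots,\|z_k\|$ is at most $D/\sqrt k$.

Second, keeping the term $S_k$ in (10) improves the constant. With $t=\sqrt{S_k}/D\in(0,1]$, Lemmas 3.2 and 3.3 give
$$f(y_k)-f_*\le\frac{(1-t^2)d_0^2}{2A_k}\le\frac{27\,t(1-t^2)}{2}\,\frac{d_0^2D}{\theta k^{7/2}}.$$
Since $t(1-t^2)\le2/(3\sqrt3)$, the constant $27/2$ in Theorem 3.1 can be replaced by $3\sqrt3\approx5.2$.

Third, the argument also covers the large-step condition $\lambda_k\|\tilde y_k-\tilde x_{k-1}\|^{p-1}\ge\theta$ used for methods of order $p\ge2$ [3, 10]. Relation (9) becomes $a_k^{p+1}\|z_k\|^{p-1}\ge\theta A_k^p$. Summing the increments of $A_k^{1/(p+1)}$ as in Lemma 3.3 gives
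$$(p+1)^{p+1}A_k\ge\theta k^{p+1}(k/S_k)^{(p-1)/2},$$
and hence
$$f(y_k)-f_*\le\frac{(p+1)^{p+1}\,d_0^2D^{p-1}}{2\theta\,k^{(3p+1)/2}}.$$
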